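# RESTORATION METHODS AT DEGENERATE SOLUTIONS: SOLVABILITY OF SUBPROBLEMS, LOCAL CONVERGENCE, AND CRITICAL MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study restoration methods near stationary points with nonunique Lagrange multipliers, for problems with Lipschitz second derivatives. For equality constraints, and under second-order sufficiency, we determine when exactly solved subproblems admit primal-dual steps of the order of the distance to the solution set. For sequential quadratic programming this happens if and only if the constraints are linear combinations of constraints with independent gradients. For inexact restoration with the usual feasibility test, it happens if and only if the Jacobian has constant rank. For exact restoration it suffices that the least positive singular value of the Jacobian at feasible points be at least proportional to the distance to the solution. This is also necessary, except in special coordinates.

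The last condition allows the rank to drop at the solution and holds for generic degeneracies. Under this condition (or its version for bounds) and second-order sufficiency, exact restoration converges locally quadratically, with no stabilization of its subproblems. For equality constraints we also give conditions for superlinear convergence that allow critical multipliers. In particular, if some multiplier satisfies second-order sufficiency, a variant solving two linear systems per iteration converges superlinearly near almost every multiplier, from nearly feasible points close to the solution along a 2-regular direction.

## 1 Introduction

This paper concerns the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ \ x\in X=\{x\in\mathbb R^n\mid x_J\ge 0\}, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitz second derivatives, and $J\subset\{1,\dots,n\}$. Its feasible set is denoted by $D$. The case $J=\emptyset$ is the equality-constrained problem.

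With $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and $X^*=\{\mu\mid \mu_J\ge0,\ \mu_i=0\ \forall i\notin J\}$, the Karush–Kuhn–Tucker (KKT) system of (1.1) is

$$
L_x(x,\lambda)-\mu=0,\quad h(x)=0,\quad x\in X,\quad \mu\in X^*,\quad\langle\mu,x\rangle=0. \tag{1.2}
$$

We fix a stationary point $\bar x$, denote the set of its multipliers $(\lambda,\mu)$ by $\mathcal M$, and fix $(\bar\lambda,\bar\mu)\in\mathcal M$.

An iteration of a restoration method first replaces the current point by a feasible or nearly feasible point $\pi$. It then solves

$$
\text{minimize}_x\ L(x,\lambda)\quad\text{subject to } h'(\pi)(x-\pi)=0,\ x\in X, \tag{1.3}
$$

and adds the multiplier of the equality constraint in (1.3) to $\lambda$. Birgin and Martínez [4] proved local convergence of such methods without stating any regularity assumption, but they supposed that the subproblems have suitably localized solutions. Izmailov, Kurennoy and Solodov [13] treated these methods as perturbations of sequential quadratic programming (SQP). They proved that the required solutions exist under the strict Mangasarian–Fromovitz constraint qualification (SMFCQ) and the second-order sufficient condition (SOSC). They also asked whether localized solutions exist for degenerate problems, and gave an example in which they do not [13, Section 5]. This leaves open which degenerate problems these methods can handle.

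The analogy with SQP suggests that there are very few. At degenerate solutions, SQP and its relatives are typically attracted to critical multipliers and converge only linearly [14, 15, 17]. The superlinear convergence theorems known to us for unstabilized subproblems require a constraint qualification [5, 13, 22] or special structure [9, 10]. The standard remedy is to stabilize the subproblem [21, 7, 16, 12], and the resulting theory requires a dual starting point near a noncritical multiplier. We show that the analogy is misleading: sufficiently accurate restoration changes the behaviour of the method at degenerate solutions.

The plan of the paper is this. Section 2 introduces a condition that we call radial regularity. It follows from SMFCQ and, for equality constraints, from either an error bound or 2-regularity. Section 3 proves local quadratic convergence of exact restoration under radial regularity and a condition weaker than SOSC, and gives tolerances for inexact restoration. Section 4 answers the solvability question for equality constraints under SOSC, with subproblems solved exactly. It turns out that SQP, inexact restoration and exact restoration require three strictly different levels of regularity. For exact restoration the level is radial regularity, whose necessity holds up to an exceptional set of coordinate changes.

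The last two sections concern equality constraints and allow critical multipliers. Section 5 gives an *a posteriori* result for analytic or radially regular constraints. Under quadratic growth and two conditions on the steps, a limit multiplier with a one-dimensional critical subspace does not prevent two-step superlinear convergence. The corresponding result [13, Theorem 3.2] requires noncriticality. Section 6 shows that, after one accurate restoration in a 2-regular direction and under a nonsingularity condition, a single Gauss–Newton step per iteration is enough for superlinear convergence if the optimality step is slightly shortened.

We end this section with notation. Norms are Euclidean and $\mathbb B$ is the closed unit ball. Let $P$ be the orthogonal projector onto $(\operatorname{im}h'(\bar x))^\perp$, and set

$$
H=L_{xx}(\bar x,\bar\lambda),\qquad \Lambda=\bar\lambda+\operatorname{im}P,\qquad e(x,\lambda,\mu)=\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M),
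$$

$$
A=\{i\in J\mid \bar x_i=0\},\qquad K=\{\xi\in\mathbb R^n\mid \xi_A\ge0,\ \langle\bar\mu,\xi\rangle=0\}.
$$

Whenever $\pi$ and $\lambda$ are under discussion, $\hat\lambda$ is the projection of $\lambda$ onto $\Lambda$, and

$$
t=\|\pi-\bar x\|,\qquad r=\|\lambda-\hat\lambda\|.
$$

Note that $L_x(\bar x,\hat\lambda)=\bar\mu$. SMFCQ, which is uniqueness of the multiplier, amounts to $h'(\bar x)K=\mathbb R^l$. SOSC means that

$$
\langle H\xi,\xi\rangle>0\quad\forall\,\xi\in (K\cap\ker h'(\bar x))\setminus\{0\}. \tag{1.4}
$$

When $J=\emptyset$ we omit $\mu$, so that $K=\mathbb R^n$ and $\mathcal M=\Lambda$. In this case $\bar\lambda$ is called *critical* if the subspace

$$
E=\{\xi\in\ker h'(\bar x)\mid H\xi\in\operatorname{im}h'(\bar x)^{\mathrm T}\} \tag{1.5}
$$

is nontrivial. SOSC implies $E=\{0\}$.

## 2 Radial regularity

Let $S\subset X$ be the set of points that the feasibility phase is allowed to return.

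**Definition 2.1** For $\theta\in(0,1]$, the set $S$ is *$\theta$-feasible* if

$$
h(\pi)=O(t^{1+\theta}),\qquad Ph(\pi)=O(t^{2+\theta}) \tag{2.1}
$$

as $\pi\in S$ tends to $\bar x$. The constraints are *radially regular along $S$* if

$$
h'(\bar x)K=\operatorname{im}h'(\bar x) \tag{2.2}
$$

and there is $c>0$ such that, for all $\pi\in S$ near $\bar x$,

$$
h'(\pi)(K\cap\mathbb B)\supset c\,t\,(\operatorname{im}h'(\pi)\cap\mathbb B). \tag{2.3}
$$

The set $D$ is 1-feasible. For $J=\emptyset$, condition (2.2) is automatic, and (2.3) reads

$$
\sigma(h'(\pi))\ge c\|\pi-\bar x\|, \tag{2.4}
$$

where $\sigma$ is the least positive singular value, with $\sigma(0)=+\infty$. For Jacobians of full rank, inequalities of this type appear in Kuo's work on sufficiency of jets [19].

Condition (2.2) implies $\mathcal M=\Lambda\times\{\bar\mu\}$. Indeed, if $(\lambda,\mu)\in\mathcal M$, then $\langle\lambda-\bar\lambda,h'(\bar x)\xi\rangle=\langle\mu,\xi\rangle\ge0$ for $\xi\in K$. By (2.2), $\lambda-\bar\lambda$ is therefore orthogonal to $\operatorname{im}h'(\bar x)$. Thus the multipliers of the equality constraints may fill an affine subspace of any dimension.

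For $\tau\in(0,1]$ define

$$
T_\tau=I-P+\frac P\tau,\qquad F_\tau(\xi)=\frac1\tau T_\tau h(\bar x+\tau\xi),\qquad F(\xi)=h'(\bar x)\xi+\frac12Ph''(\bar x)[\xi,\xi].
$$

Taylor's formula gives, uniformly for $\xi$ in bounded sets,

$$
F_\tau(\xi)=F(\xi)+O(\tau),\qquad F_\tau'(\xi)=T_\tau h'(\bar x+\tau\xi)=F'(\xi)+O(\tau),\qquad F''_\tau(\xi)=O(1). \tag{2.5}
$$

We call the constraints *2-regular* if (2.2) holds and $F'(\xi)K=\mathbb R^l$ for every $\xi\neq0$ with $F(\xi)=0$ and $\xi_A\ge0$. For $J=\emptyset$ this is the classical notion of [20, 1]. SMFCQ is the special case $P=0$.

**Proposition 2.1** *(a) 2-regular constraints are radially regular along every $\theta$-feasible set $S$, and $h'(\pi)$ is then surjective for all $\pi\in S\setminus\{\bar x\}$ near $\bar x$.*

*(b) If $J=\emptyset$ and $\operatorname{dist}(x,D)\le C\|h(x)\|$ for all $x$ near $\bar x$, then the constraints are radially regular along $D$.*

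**Proof.** (a) For a matrix $G$, let

$$
m(G)=\min_{\|y\|=1}\ \max_{\xi\in K\cap\mathbb B}\langle y,G\xi\rangle .
$$

This function is continuous, and it is positive when $GK=\mathbb R^l$. By separation, $G(K\cap\mathbb B)\supset m(G)\mathbb B$.

Take any sequence $\pi^j\to\bar x$ in $S\setminus\{\bar x\}$, and pass to a subsequence with $(\pi^j-\bar x)/t_j\to\xi$. Then $\xi_A\ge0$. By (2.1) and (2.5), $F(\xi)=0$ and $T_{t_j}h'(\pi^j)\to F'(\xi)$. Hence, with $c=m(F'(\xi))/2>0$, for large $j$,

$$
h'(\pi^j)(K\cap\mathbb B)\supset c\,T_{t_j}^{-1}\mathbb B\supset c\,t_j\mathbb B .
$$

Since every such sequence has a subsequence with this property, the assertion follows.

(b) Fix $\pi\in D$ near $\bar x$ and $\xi\in\mathbb R^n$. For small $s>0$ choose $z_s\in D$ with $\|\pi+s\xi-z_s\|\le C\|h(\pi+s\xi)\|$. As $s\to0$, the quotients $(z_s-\pi)/s$ accumulate at some $\xi'\in\ker h'(\pi)$ with $\|\xi-\xi'\|\le C\|h'(\pi)\xi\|$. Thus $\sigma(h'(\pi))\ge1/C$. ■

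The fact behind (b) is known; see [2]. The hypothesis of (b) is what the restoration requirement $\|\pi-x\|\le C\|h(x)\|$ of [4] amounts to when $\pi$ is feasible.

Part (a) covers generic degeneracies. If $J=\emptyset$, then for any fixed $h'(\bar x)$, 2-regularity holds for almost every value of $h''(\bar x)$. Indeed, it says that zero is a regular value of the map $\xi\mapsto Ph''(\bar x)[\xi,\xi]$ from $\ker h'(\bar x)\setminus\{0\}$ to $\operatorname{im}P$, so the parametric Sard theorem applies.

The next lemma explains what restoration achieves: the linearization at a restored point passes very close to $\bar x$, even when its Jacobian is nearly singular. Approximate tangency of this kind also underlies the semismooth\* Newton method [11].

**Lemma 2.1** *Let $S$ be $\theta$-feasible, and let the constraints be radially regular along $S$. Then for each $\pi\in S\setminus\{\bar x\}$ near $\bar x$ there is $\hat x\in X$ such that*

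$$
h'(\pi)(\hat x-\pi)=0,\qquad \hat x-\bar x\in K,\qquad \hat x-\bar x=O(t^{1+\theta}).
$$

**Proof.** Let $d=\pi-\bar x$. The trapezoidal rule gives $2h(\pi)=(h'(\bar x)+h'(\pi))d+O(t^3)$. By (2.1),

$$
h'(\pi)d=y+O(t^{2+\theta}),\qquad y=2(I-P)h(\pi)-h'(\bar x)d\in\operatorname{im}h'(\bar x).
$$

Since $h'(\bar x)d=h(\pi)+O(t^2)$, we have $y=O(t^{1+\theta})$.

By (2.2), there is $\xi^1\in K$ with $h'(\bar x)\xi^1=y$ and $\xi^1=O(\|y\|)$. To obtain it, take a nonnegative combination of fixed preimages in $K$ of the vectors of a basis of $\operatorname{im}h'(\bar x)$ and of their negatives. Then $h'(\pi)(d-\xi^1)=O(t^{2+\theta})$. By (2.3), there is $\xi^2\in K$ with $h'(\pi)\xi^2=h'(\pi)(d-\xi^1)$ and $\xi^2=O(t^{1+\theta})$. The point $\hat x=\bar x+\xi^1+\xi^2$ belongs to $X$ for small $t$ and has the stated properties. ■

## 3 Exact and nearly exact restoration

The KKT system of the subproblem (1.3), in the unknowns $(x,\eta,\nu)$, is

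$$
L_x(x,\lambda)+h'(\pi)^{\mathrm T}\eta-\nu=0,\quad h'(\pi)(x-\pi)=0,\quad x\in X,\quad\nu\in X^*,\quad\langle\nu,x\rangle=0. \tag{3.1}
$$

Fix $\kappa\ge1$ and a set $S$ with $D\subset S\subset X$. Write $e_k=e(x^k,\lambda^k,\mu^k)$.

**Algorithm 3.1** Take a starting point $(x^0,\lambda^0,\mu^0)$, and repeat the following for $k=0,1,\dots$

1. (Feasibility phase.) Find $\pi^k\in S$ with $\|\pi^k-x^k\|\le\kappa e_k$.
2. (Optimality phase.) Find a solution $(x^{k+1},\eta^k,\mu^{k+1})$ of (3.1) for $(\pi,\lambda)=(\pi^k,\lambda^k)$, with $\eta^k\in\operatorname{im}h'(\pi^k)$. If $\pi^k$ is itself stationary in (1.3), take $x^{k+1}=\pi^k$.
3. Put $\lambda^{k+1}=\lambda^k+\eta^k$.

*Exact restoration* is the case in which $S=D$ and $\pi^k$ is a projection of $x^k$ onto $D$. The inequality in step 1 is then automatic, and we obtain [13, Algorithm 3.1]. The two conventions in step 2 only select among solutions of the subproblem. Any multiplier $\eta$ may be replaced by its projection onto $\operatorname{im}h'(\pi)$, and no choice arises if $h'(\pi)$ is surjective.

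Let $C_S$ consist of those $\xi\in K$ that are limits of vectors $\xi^j\in\ker h'(\pi^j)$, with $\pi^j\to\bar x$ in $S\setminus\{\bar x\}$. We use the condition

$$
\langle H\xi,\xi\rangle>0\quad\forall\,\xi\in C_S\setminus\{0\}. \tag{3.2}
$$

It follows from SOSC, because $C_S\subset K\cap\ker h'(\bar x)$. It can also hold at critical multipliers; see Example 5.1.

**Proposition 3.1** *Let $S$ be $\theta$-feasible, let the constraints be radially regular along $S$, and let (3.2) hold. Then there are $\delta,C>0$ with the following property. For all $(\pi,\lambda)$ near $(\bar x,\bar\lambda)$ with $\pi\in S\setminus\{\bar x\}$, the system (3.1) has a solution with $\|x-\bar x\|\le\delta$ and $\eta\in\operatorname{im}h'(\pi)$, and every such solution satisfies*

$$
e(x,\lambda+\eta,\nu)\le Ct(t^\theta+r),\qquad\|\eta\|\le C(t^\theta+r). \tag{3.3}
$$

**Proof.** Let $\hat x$ be given by Lemma 2.1. We first claim that, for some $\delta,C>0$ and all $(\pi,\lambda)$ as in the statement, the conditions

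$$
x\in X,\quad h'(\pi)(x-\pi)=0,\quad\|x-\bar x\|\le\delta,\quad\langle L_x(x,\lambda),x-\hat x\rangle\le0 \tag{3.4}
$$

imply

$$
\|x-\bar x\|\le Ct(t^\theta+r). \tag{3.5}
$$

If not, there is a sequence of triples $(\pi,\lambda,x)\to(\bar x,\bar\lambda,\bar x)$ satisfying (3.4), along which $x\ne\bar x$ and $t(t^\theta+r)=o(\|x-\bar x\|)$. Put $w=x-\hat x$. Then

$$
w\in\ker h'(\pi),\qquad w=x-\bar x+o(\|x-\bar x\|),\qquad r\|x-\pi\|=o(\|w\|).
$$

Consequently,

$$
0\ge\langle L_x(x,\hat\lambda),w\rangle+\langle\lambda-\hat\lambda,(h'(x)-h'(\pi))w\rangle
=\langle\bar\mu,w\rangle+\langle Hw,w\rangle+o(\|w\|^2).
$$

Here $\langle\bar\mu,w\rangle=\langle\bar\mu,x\rangle\ge0$. Let $\xi$ be an accumulation point of $w/\|w\|$, so that $\xi_A\ge0$. Dividing the last inequality by $\|w\|$ gives $\langle\bar\mu,\xi\rangle=0$, and hence $\xi\in C_S$. Dividing it by $\|w\|^2$ gives $\langle H\xi,\xi\rangle\le0$. This contradicts (3.2) and proves the claim. We also take $\delta$ smaller than every $\bar x_i$, $i\in J\setminus A$.

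To prove existence, minimize $L(\cdot,\lambda)$ over the compact convex set given by the first three conditions in (3.4). For small $t$ this set contains $\hat x$, so a minimizer satisfies the fourth condition too. By (3.5), the ball constraint is inactive. The minimizer is thus a local solution of (1.3), and it has multipliers because the constraints of (1.3) are linear.

Now let $(x,\eta,\nu)$ be any solution as in the statement. It satisfies (3.4), and hence (3.5). With $\eta'=\eta+\lambda-\hat\lambda$, the first equation in (3.1) becomes

$$
h'(\pi)^{\mathrm T}\eta'=\nu-\bar\mu+v,\qquad v=\bar\mu-L_x(x,\hat\lambda)-(h'(x)-h'(\pi))^{\mathrm T}(\lambda-\hat\lambda)=O(t(t^\theta+r)).
$$

Since $\nu_A\ge0$ and the other components of $\nu$ vanish, $\langle\nu-\bar\mu,\xi\rangle\ge0$ for $\xi\in K$. Therefore

$$
\langle\eta',h'(\pi)\xi\rangle\ge-\|v\|\quad\forall\,\xi\in K\cap\mathbb B .
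$$

By (2.3), the projection of $\eta'$ onto $\operatorname{im}h'(\pi)$ has norm at most $\|v\|/(ct)$. Since $\eta$ belongs to this subspace, $\|\eta\|\le r+\|v\|/(ct)$. This is the second estimate in (3.3).

Finally,

$$
L_x(\bar x,\lambda+\eta)-\nu=L_x(\bar x,\lambda)-L_x(x,\lambda)+(h'(\bar x)-h'(\pi))^{\mathrm T}\eta=O(t(t^\theta+r)),
$$

and $\nu$ satisfies the remaining linear conditions defining the polyhedron $\mathcal M$. Hoffman's error bound and (3.5) give the first estimate in (3.3). ■

If $\pi=\bar x$, then $\bar x$ is stationary in (1.3), and step 2 returns $(\bar x,\hat\lambda-\lambda,\bar\mu)$. So (3.3) holds in this case as well.

**Theorem 3.1** *Under the assumptions of Proposition 3.1, there are $\varepsilon,\delta,C>0$ such that the following holds for every starting point within $\varepsilon$ of $(\bar x,\bar\lambda,\bar\mu)$. Whichever points $\pi^k$ are returned by step 1 of Algorithm 3.1, step 2 can be carried out at every iteration with $\|x^{k+1}-\pi^k\|\le\delta$. Every sequence generated in this way converges to $(\bar x,\lambda^*,\bar\mu)$ for some $\lambda^*\in\Lambda$, and*

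$$
e_{k+1}\le Ce_k^{1+\theta},\qquad\|\lambda^k-\lambda^*\|\le Ce_k^\theta\qquad\forall\,k. \tag{3.6}
$$

*For $\theta=1$ the primal-dual sequence converges Q-quadratically. In particular, this is true of exact restoration under SOSC and radial regularity along $D$.*

**Proof.** Take $\delta$ to be half of that in Proposition 3.1. We have $t_k\le(1+\kappa)e_k$ and $r_k\le e_k$. As long as $e_k$ and $\|\lambda^k-\bar\lambda\|$ are small enough, the proposition provides an output of step 2 with $\|x^{k+1}-\pi^k\|\le\delta$. It also shows that every such output satisfies

$$
e_{k+1}\le C_1e_k^{1+\theta}\le e_k/2,\qquad\|\eta^k\|\le C_1e_k^\theta
$$

with a fixed $C_1$. The total displacement of the multipliers over these iterations is at most $C_1e_0^\theta/(1-2^{-\theta})$. Hence, by induction, the smallness conditions persist if $\varepsilon$ is small. Summing the dual steps from $k$ onwards gives convergence and (3.6).

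For $\theta=1$, the distance from the $k$-th primal-dual iterate to the limit is bounded above and below by multiples of $e_k$. This gives the quadratic rate. ■

The summation argument above is the standard one for nonisolated solutions [8, 4]. What was missing for restoration methods was Proposition 3.1. Under SMFCQ, Theorem 3.1 recovers the quadratic rate in [13, Theorem 3.1]. In the degenerate case, (3.6) shows that the multipliers stay near their initial value. In particular, under SOSC and for small $\varepsilon$, the limit multiplier satisfies SOSC too, so there is no attraction to critical multipliers.

The tolerance (2.1) can be enforced without knowing $\bar x$ or $P$. For $\pi\in X$, let

$$
\rho(\pi)=\inf\{\|L_x(\pi,\lambda)-\mu\|+\langle\mu,\pi\rangle\mid\lambda\in\mathbb R^l,\ \mu\in X^*\}.
$$

Substituting $(\bar\lambda,\bar\mu)$ shows that $\rho(\pi)=O(t)$. Thus

$$
S=\{\pi\in X\mid\|h(\pi)\|\le\rho(\pi)^{2+\theta}\} \tag{3.7}
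$$

is $\theta$-feasible, and Theorem 3.1 applies to it under 2-regularity and SOSC. Controlling infeasibility by an optimality measure is an idea used in [3]. In the degenerate case it matters that (3.7) involves only the restored point, as the next section shows.

## 4 Solvability of subproblems in degenerate problems

From now on $J=\emptyset$. We compare three ways of obtaining a new iterate $(x,\lambda+\eta)$ from a current iterate $(\tilde x,\lambda)$. *SQP* solves

$$
L_x(\pi,\lambda)+L_{xx}(\pi,\lambda)(x-\pi)+h'(\pi)^{\mathrm T}\eta=0,\qquad h(\pi)+h'(\pi)(x-\pi)=0 \tag{4.1}
$$

with $\pi=\tilde x$. This is also the composite-step SQP iteration when both of its phases are exact. The two restoration methods solve

$$
L_x(x,\lambda)+h'(\pi)^{\mathrm T}\eta=0,\qquad h'(\pi)(x-\pi)=0. \tag{4.2}
$$

In *exact restoration*, $\pi$ is any projection of $\tilde x$ onto $D$. In *inexact restoration* with the feasibility test of [4, 13], $\pi$ is any point satisfying

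$$
\|h(\pi)\|\le\varphi_0(\|h(\tilde x)\|),\qquad\|\pi-\tilde x\|\le\kappa\, e(\tilde x,\lambda). \tag{4.3}
$$

Here $\kappa>1$, and $\varphi_0:\mathbb R_+\to\mathbb R_+$ is any function that is positive on $(0,\infty)$. It may vanish arbitrarily fast at zero.

We say that a method is *localizable* at $(\bar x,\bar\lambda)$ if there is $C>0$ such that, for all $(\tilde x,\lambda)$ near $(\bar x,\bar\lambda)$ and all admissible $\pi$, its system has a solution with

$$
\|x-\tilde x\|+\|\eta\|\le C\,e(\tilde x,\lambda).
$$

This is the estimate (5.4) of [13]. It is needed in the framework of [8] and is implied by the localization assumptions of [4].

We shall also consider the local changes of variables

$$
x=\Phi(w)=\bar x+w+\tfrac12\Gamma[w,w], \tag{4.4}
$$

where $\Gamma:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is symmetric and bilinear. They preserve $\Lambda$, $H$, SOSC and radial regularity along the feasible set.

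**Theorem 4.1** *Let $J=\emptyset$, and let $\bar\lambda$ satisfy SOSC.*

*(a) SQP is localizable if and only if $Ph$ vanishes identically near $\bar x$.*

*(b) Inexact restoration with the test (4.3) is localizable if and only if $h'$ has constant rank near $\bar x$.*

*(c) If the constraints are radially regular along $D$, exact restoration is localizable, and remains so after every change of variables (4.4). Otherwise, the set of those $\Gamma$ for which it is localizable after the change (4.4) is contained in an affine hyperplane.*

The three conditions are successively strictly weaker. At the origin of $\mathbb R^2$, the map $h(x)=(x_1,x_1^2)$ satisfies the condition in (b) but not that in (a). The maps $h(x)=(x_1,x_1x_2)$ and $h(x)=x_1^2-x_2^2$ are radially regular along $D$ but do not have constant rank.

Since $E=\{0\}$, there is $\gamma>0$ such that

$$
\gamma\|\xi\|\le\operatorname{dist}(H\xi,\operatorname{im}h'(\bar x)^{\mathrm T})+\|h'(\bar x)\xi\|\quad\forall\,\xi\in\mathbb R^n. \tag{4.5}
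$$

**Lemma 4.1** *Under (4.5), there is $C>0$ such that the following holds for all $\pi$ and $x$ near $\bar x$. If $\lambda=\bar\lambda$ and $(x,\eta)$ solves (4.1), or solves (4.2) with $h(\pi)=0$, then $\|x-\bar x\|\le Ct(t+\|\eta\|)$.*

**Proof.** Let $\xi=x-\bar x$. In both cases Taylor's formula gives

$$
H\xi+h'(\bar x)^{\mathrm T}\eta=O(t^2+t\|\eta\|+\|\xi\|^2),\qquad h'(\bar x)\xi=O(t^2+\|\xi\|^2).
$$

Apply (4.5), and absorb the term $O(\|\xi\|^2)$ into its left-hand side. ■

**Proof of Theorem 4.1.** After an orthogonal transformation of $\mathbb R^l$, we may write $h=(h_1,h_2)$, where $h_1'(\bar x)$ is surjective and $h_2'(\bar x)=0$. Either block may be absent. Then $Ph=(0,h_2)$.

**(a)** If $h_2\equiv0$ near $\bar x$, then (4.1) with $\eta_2=0$ is the Newton system for the problem with constraints $h_1(x)=0$. Its matrix is nonsingular at the solution, and its right-hand side is $O(e(\tilde x,\lambda))$. Thus SQP is localizable.

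Suppose that $Ph$ vanishes identically in no neighbourhood of $\bar x$. The function $\|Ph(x)\|/\|x-\bar x\|^{3/2}$, extended by zero at $\bar x$, is continuous. Let $\pi$ maximize it over an arbitrarily small closed ball centred at $\bar x$. Then $\pi\neq\bar x$ and $y=Ph(\pi)\ne0$. The optimality condition for the logarithm of this function is

$$
h'(\pi)^{\mathrm T}y=\tau\|y\|^2\,\frac{\pi-\bar x}{t^2}\quad\text{for some }\tau\ge\frac32 .
$$

Multiplying the second equation in (4.1) by $y$, we find that every $x$ satisfying it has

$$
\langle\pi-\bar x,x-\bar x\rangle=(1-1/\tau)t^2\ge t^2/3 .
$$

Hence $\|x-\bar x\|\ge t/3$. Localizability, applied to the iterate $(\pi,\bar\lambda)$, and Lemma 4.1 would instead give a solution with $x-\bar x=O(t^2)$.

**(b)** Suppose that the rank is constant, so that $\sigma(h'(\pi))$ is bounded away from zero. By SOSC, $L(\cdot,\lambda)$ is uniformly strongly convex on the part of $\pi+\ker h'(\pi)$ in a fixed ball around $\bar x$, for all $(\pi,\lambda)$ near $(\bar x,\bar\lambda)$. By (4.3), $L_x(\pi,\lambda)=O(e(\tilde x,\lambda))$. Hence (1.3) has a local solution $x$ with $x-\pi=O(e(\tilde x,\lambda))$. Its least-norm multiplier satisfies $\|\eta\|\le\|L_x(x,\lambda)\|/\sigma(h'(\pi))=O(e(\tilde x,\lambda))$. This proves localizability.

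Now suppose that the rank is constant in no neighbourhood of $\bar x$. Let $\Pi(x)$ be the orthogonal projector onto $\ker h_1'(x)$, and let $G(x)=\Pi(x)h_2'(x)^{\mathrm T}$. Both maps are Lipschitz near $\bar x$, with some constant $\ell>0$, and $G(\bar x)=0$. There is a sequence of points $p\to\bar x$ with $G(p)\ne0$. We omit its index.

Apply the implicit function theorem at $(z,\omega)=(\bar x,0)$ to the system

$$
L_x(z,\bar\lambda)+h_1'(z)^{\mathrm T}\omega=0,\qquad h_1(z)=h_1(p),
$$

whose Jacobian is nonsingular by (4.5). It yields points $z\to\bar x$ in the level sets $V=\{x\mid h_1(x)=h_1(p)\}$ with $\Pi(z)L_x(z,\bar\lambda)=0$. We construct points $\pi\to\bar x$ such that

$$
\pi\in V,\qquad s=\|\pi-z\|>0,\qquad\pi-z\in\operatorname{im}h'(\pi)^{\mathrm T},\qquad\|G(\pi)\|\le3\ell s. \tag{4.6}
$$

In each of the two cases below, $\pi$ maximizes a function $\psi$ over $V\cap(z+\varrho\mathbb B)$, where $\varrho\to0$. The Fritz John conditions for this problem read

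$$
\alpha\psi'(\pi)=h_1'(\pi)^{\mathrm T}u+\tau(\pi-z),\qquad\alpha,\tau\ge0,\qquad\tau(\varrho-\|\pi-z\|)=0. \tag{4.7}
$$

Here $(\alpha,\tau)\ne0$, because $h_1'(\pi)$ is surjective.

*Case 1: $G(z)\neq0$.* Choose a unit vector $y$ with $\|G(z)y\|=\|G(z)\|$. Let $\psi(x)=\langle y,h_2(x)\rangle$ and $\varrho=\|G(z)\|/(2\ell)$. Then $\Pi(\pi)\psi'(\pi)=G(\pi)y\ne0$, so $\tau>0$ in (4.7). It follows that $s=\varrho$ and $\pi-z\in\operatorname{im}h'(\pi)^{\mathrm T}$. Also, $\|G(\pi)\|\le\|G(z)\|+\ell s=3\ell s$.

*Case 2: $G(z)=0$.* Let $\varrho=2\|p-z\|>0$ and $\psi(x)=\|h_2(x)-h_2(z)\|^2/\|x-z\|$, extended continuously by $\psi(z)=0$. Since $G(p)\ne0$, the map $h_2$ is not constant on $V$ near $p$. Hence $\psi(\pi)>0$ and $s>0$. Substituting $\psi'(\pi)$ into (4.7) gives

$$
\bigl(\tau+\alpha\psi(\pi)/s^2\bigr)(\pi-z)\in\operatorname{im}h'(\pi)^{\mathrm T},
$$

with a positive coefficient. Also, $\|G(\pi)\|\le\ell s$. This establishes (4.6).

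Suppose that, along a subsequence of these points $\pi$, the system (4.2) with $\lambda=\bar\lambda$ has solutions $(x,\eta)\to(\bar x,0)$. By (4.6), $x-\pi$ is orthogonal to $\pi-z$, so $\|x-z\|\ge s$. Moreover,

$$
\Pi(\pi)L_x(x,\bar\lambda)=-G(\pi)\eta_2=o(s),\qquad
\Pi(\pi)L_x(z,\bar\lambda)=(\Pi(\pi)-\Pi(z))L_x(z,\bar\lambda)=o(s),
$$

$$
h_1'(\pi)(x-z)=h_1'(\pi)(\pi-z)=O(s^2).
$$

Therefore both $\Pi(\bar x)H(x-z)$ and $h'(\bar x)(x-z)$ are $o(\|x-z\|)$, contrary to (4.5). Thus there is $\delta>0$ such that, for all but finitely many of our points $\pi$, the system has no solution with $\|x-\bar x\|+\|\eta\|\le\delta$.

If the method were localizable with constant $C$, we could choose $\tilde x$ near $\bar x$ with $h(\tilde x)\ne0$ and $(C+1)\|\tilde x-\bar x\|\le\delta$. Such points exist, since otherwise the rank would be identically zero near $\bar x$. Every $\pi$ close enough to $\bar x$ satisfies (4.3) for $(\tilde x,\bar\lambda)$. This contradicts the previous paragraph.

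**(c)** The first assertion follows from (3.3) with $\theta=1$, since a projection $\pi$ of $\tilde x$ has $t\le2\|\tilde x-\bar x\|$.

If radial regularity fails, there are points $\pi^j\to\bar x$ in $D\setminus\{\bar x\}$ and unit vectors $v^j\in\operatorname{im}h'(\pi^j)^{\mathrm T}$ such that

$$
h'(\pi^j)v^j=o(t_j). \tag{4.8}
$$

Let $d^j=\pi^j-\bar x$, and let $R_j$ be the orthogonal projector onto $\operatorname{im}h'(\pi^j)^{\mathrm T}$. Pass to a subsequence with $d^j/t_j\to\xi$, $v^j\to v$ and $R_j\to R$. Then $Rv=v$, and $\ker h'(\bar x)$ contains both $v$ and $\ker R$.

By SOSC, there is $u\in\ker R$ such that $g=H(v-u)$ is orthogonal to $\ker R$. Since $v-u$ is a nonzero element of $\ker h'(\bar x)$, we have $g\neq0$. Passing to a further subsequence, assume that $\langle g,R_jd^j\rangle/t_j^2\to\beta\in[-\infty,+\infty]$. None of these choices involves $\Gamma$.

Suppose that exact restoration is localizable after the change (4.4). The points $w^j=\Phi^{-1}(\pi^j)=d^j+O(t_j^2)$ are feasible, and so they are their own projections. Hence there are $(w_+^j,\eta^j)=O(t_j)$ with

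$$
\Phi'(w_+^j)^{\mathrm T}L_x(\Phi(w^j_+),\bar\lambda)+\Phi'(w^j)^{\mathrm T}h'(\pi^j)^{\mathrm T}\eta^j=0,\qquad R_j\Phi'(w^j)(w_+^j-w^j)=0. \tag{4.9}
$$

Lemma 4.1, applied to the transformed problem, gives $w^j_+=O(t_j^2)$. Let $w_+^j/t_j^2\to a$ along a subsequence. The first equation in (4.9) yields

$$
h'(\pi^j)^{\mathrm T}\eta^j/t_j^2\to-Ha .
$$

Thus $Ha\in\operatorname{im}R$, and (4.8) gives $\langle Ha,v\rangle=0$. Consequently $\langle g,a\rangle=\langle v-u,Ha\rangle=0$.

On the other hand,

$$
\Phi'(w^j)w^j=d^j+\tfrac12\Gamma[w^j,w^j]=d^j+\tfrac12t_j^2\,\Gamma[\xi,\xi]+o(t_j^2).
$$

Multiply the second equation in (4.9) by $g/t_j^2$ and pass to the limit, using $Rg=g$. We find that $\beta$ is finite and

$$
\langle g,\Gamma[\xi,\xi]\rangle=-2\beta .
$$

As $g\ne0$ and $\xi\ne0$, this confines $\Gamma$ to an affine hyperplane. ■

The exceptional coordinates in (c) do occur. For $h(x)=x_1x_2(x_1-x_2)$ and $f(x)=\|x\|^2/2$, radial regularity fails at $\bar x=0$. Nevertheless $h'(\pi)\pi=0$ on $D$, so $(x,\eta)=(0,0)$ always solves (4.2).

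The proof of (b) also shows that Proposition 3.1 cannot be extended to $\theta=0$ with dual steps tending to zero. Indeed, if $h'(\bar x)=0$, then all points satisfy (2.1) with $\theta=0$.

The negative assertions of Theorem 4.1 concern localization for exactly solved subproblems. They do not say that every sequence converges slowly, and they do not apply to stabilized methods, which deliberately violate the linearized constraints.

## 5 Exact restoration and critical multipliers

We now drop SOSC and ask what happens if the multipliers do converge to a critical one. We assume quadratic growth: for some $\gamma>0$,

$$
f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all }x\in D\text{ near }\bar x. \tag{5.1}
$$

**Theorem 5.1** *Let $J=\emptyset$, let (5.1) hold, and let the subspace $E$ in (1.5) have dimension at most one. Assume that either $h$ is real-analytic near $\bar x$, or the constraints are radially regular along $D$. Let a sequence generated by exact restoration converge to $(\bar x,\bar\lambda)$ and satisfy, for some $C>0$ and all large $k$,*

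$$
x^k-\pi^k\in\operatorname{im}h'(\pi^k)^{\mathrm T},\qquad\|x^{k+1}-\pi^k\|\le C\|L_x(\pi^k,\lambda^k)\|. \tag{5.2}
$$

*Then $e_{k+2}=o(e_k)$.*

The first condition in (5.2) says that $\pi^k$ is a KKT point of the projection problem. It is automatic when $h'(\pi^k)$ is surjective. The second is the primal part of the localization condition in [4]. In the analytic case no regularity of the constraints at $\bar x$ is required.

**Proof.** We first note that

$$
\operatorname{dist}(\pi-\bar x,\ker h'(\pi))=o(t)\quad\text{as }\pi\in D\text{ tends to }\bar x. \tag{5.3}
$$

Under radial regularity this follows from Lemma 2.1. For analytic $h$ it is a classical consequence of the curve selection lemma [6], which states that a point in the closure of a subanalytic set is the endpoint of an analytic arc lying in that set. Indeed, if (5.3) failed, then for some $\varepsilon>0$ the point $\bar x$ would be in the closure of the subanalytic set of nearby $\pi\in D\setminus\{\bar x\}$ at which the distance is at least $\varepsilon t$. Take an arc $\pi(s)=\bar x+s^m\xi+O(s^{m+1})$ in this set, with $\xi\neq0$. Then $\pi'(s)\in\ker h'(\pi(s))$ and $\pi(s)-\bar x-(s/m)\pi'(s)=O(s^{m+1})$, a contradiction.

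We have $t_k\le2e_k$, and (5.2) gives $x^{k+1}-\bar x=O(e_k)$. Since $\eta^k\to0$ and $h(\pi^k)=0$, expanding (4.2) yields

$$
H(x^{k+1}-\bar x)+h'(\bar x)^{\mathrm T}(\lambda^{k+1}-\bar\lambda)=o(e_k),\qquad h'(\bar x)(x^{k+1}-\bar x)=O(e_k^2).
$$

It follows that

$$
\operatorname{dist}(x^{k+1}-\bar x,E)=o(e_k),\qquad e_{k+1}=O(\|x^{k+1}-\bar x\|)+o(e_k)=O(e_k). \tag{5.4}
$$

Suppose that $e_{k+2}>\varepsilon e_k$ along a subsequence, for some $\varepsilon>0$. By (5.4), along this subsequence the numbers $e_k$, $e_{k+1}$, $e_{k+2}$, $\|x^{k+1}-\bar x\|$ and $\|x^{k+2}-\bar x\|$ are positive and of the same order. We may therefore assume that

$$
\frac{x^{k+1}-\bar x}{e_k}\to a,\qquad\frac{x^{k+2}-\bar x}{e_k}\to b,\qquad\frac{\pi^{k+1}-\bar x}{e_k}\to p,
$$

where $a,b\in E\setminus\{0\}$. In particular, $a$ and $b$ are collinear.

By (5.2), $x^{k+1}-\pi^{k+1}$ is orthogonal to $\ker h'(\pi^{k+1})$. Hence (4.2) gives $\langle a-p,b-p\rangle=0$, and (5.3) gives $\langle a-p,p\rangle=0$. Thus $a-p$ is orthogonal to $p$ and to $b$, and therefore also to $a$. This means that $a=p$.

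Since $f=L(\cdot,\bar\lambda)$ on $D$, condition (5.1) implies $\langle Hp,p\rangle\ge2\gamma\|p\|^2>0$. But $\langle Ha,a\rangle=0$ for $a\in E$, a contradiction. ■

**Example 5.1** Let $n=2$, $l=1$, $f(x)=(x_1^2+x_2^2)/2$ and $h(x)=(x_1^2-x_2^2)/2$. Then $\bar x=0$ and $\Lambda=\mathbb R$. SOSC holds for $|\bar\lambda|<1$, and the critical multipliers are $\pm1$. In terms of $u=x_2/x_1$ and $\alpha=(1+\lambda)/(1-\lambda)$, the SQP iteration is

$$
x_1^+=qx_1,\qquad 1+\lambda^+=(1-q)(1+\lambda),\qquad u^+=-\alpha u,\qquad q=\frac{1-u^2}{2(1+\alpha u^2)} .
$$

If initially $-1<\lambda<0$ and $|x_2|<|x_1|$, then $\alpha$ decreases within $(0,1)$, $u\to0$ and $q\to1/2$. So SQP is drawn to the critical multiplier $-1$ and converges linearly with ratio $1/2$.

The constraint is 2-regular, and $C_D=\{\xi\mid\xi_1=\pm\xi_2\}$. On this cone $\langle H\xi,\xi\rangle=\|\xi\|^2$ for every $\bar\lambda$. Theorem 3.1 therefore gives quadratic convergence of exact restoration near every multiplier, including the two critical ones. This remains true if arbitrary smooth terms of order three are added to $f$ and $h$.

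## 6 Restoration by one Gauss–Newton step

Restoring feasibility near a singular point may itself be difficult. We now show that accurate restoration is needed only once. If the optimality step is stopped slightly short, the new point stays close to the ray from $\bar x$ through the previous restored point, and there the Gauss–Newton method is fast. Shortening a step to remain in a region of regularity is a device used by Kelley and Suresh [18] to accelerate Newton's method for singular equations.

We also replace (4.2) by its linearization

$$
L_x(\pi,\lambda)+L_{xx}(\pi,\lambda)(x-\pi)+h'(\pi)^{\mathrm T}\eta=0,\qquad h'(\pi)(x-\pi)=0. \tag{6.1}
$$

**Algorithm 6.1** Take $p\in(0,1/3)$ and a starting point $(\pi^0,\lambda^{-1})$. Solve (6.1) at this point and put $\lambda^0=\lambda^{-1}+\eta$. Repeat the following for $k=0,1,\dots$

1. (Optimality phase.) Find the solution $(x^{k+1},\eta^k)$ of (6.1) for $(\pi,\lambda)=(\pi^k,\lambda^k)$, and put $\lambda^{k+1}=\lambda^k+\eta^k$.
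2. Put $s_k=\|x^{k+1}-\pi^k\|^p$ and $y^k=x^{k+1}+s_k(\pi^k-x^{k+1})$.
3. (Feasibility phase.) Put $\pi^{k+1}=y^k+\Delta^k$, where $\Delta^k$ is the least-norm solution of $h(y^k)+h'(y^k)\Delta=0$.

**Theorem 6.1** *Let $J=\emptyset$. Let $\bar\xi$ be a unit vector with $F(\bar\xi)=0$, and suppose that the matrix*

$$
\begin{pmatrix}H&F'(\bar\xi)^{\mathrm T}\\ F'(\bar\xi)&0\end{pmatrix} \tag{6.2}
$$

*is nonsingular. Then there is $\varepsilon>0$ such that, whenever*

$$
0<t_0=\|\pi^0-\bar x\|\le\varepsilon,\qquad\Bigl\|\frac{\pi^0-\bar x}{t_0}-\bar\xi\Bigr\|\le\varepsilon,\qquad\|h(\pi^0)\|\le t_0^3,\qquad\|\lambda^{-1}-\bar\lambda\|\le\varepsilon,
$$

*Algorithm 6.1 is well defined, $\lambda^k$ converges to a point of $\Lambda$, and $\pi^k\to\bar x$ with*

$$
\|\pi^{k+1}-\bar x\|\le2\|\pi^k-\bar x\|^{1+p}\quad\forall\,k.
$$

**Proof.** Consider $(\pi,\lambda)$ such that $t>0$ is small, the pair $(\xi,\lambda)$ with $\xi=(\pi-\bar x)/t$ lies in a small fixed neighbourhood $U$ of $(\bar\xi,\bar\lambda)$, and

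$$
\|F_t(\xi)\|\le t. \tag{6.3}
$$

All estimates below are uniform over such points. The starting point is one of them, since $\|F_t(\xi)\|\le\|h(\pi)\|/t^2$.

By (2.5) and (6.3), $F(\xi)=O(t)$, and hence $F'(\xi)\xi=(I+P)F(\xi)=O(t)$. Let $G=F_t'(\xi)=T_th'(\pi)$, and substitute $\eta+\lambda-\hat\lambda=T_t\zeta$. Since

$$
L_x(\pi,\lambda)+L_{xx}(\pi,\lambda)(\bar x-\pi)=L_x(\bar x,\lambda)+O(t^2)=h'(\pi)^{\mathrm T}(\lambda-\hat\lambda)+O(t(t+r)),
$$

the system (6.1) takes the form

$$
L_{xx}(\pi,\lambda)(x-\bar x)+G^{\mathrm T}\zeta=O(t(t+r)),\qquad G(x-\bar x)=tG\xi=O(t^2).
$$

Its matrix is close to (6.2). It therefore has a unique solution, and $(x-\bar x,\zeta)=O(t(t+r))$. Using $\operatorname{dist}(\lambda+\eta,\Lambda)=\|(I-P)\zeta\|$ and $\|T_t\|\le1/t$, we obtain

$$
\|x-\bar x\|+\operatorname{dist}(\lambda+\eta,\Lambda)=O(t(t+r)),\qquad\eta=O(t+r). \tag{6.4}
$$

In particular, for small $\varepsilon$ the initial update moves the multiplier by $O(\varepsilon)$ and gives $\operatorname{dist}(\lambda^0,\Lambda)\le t_0$.

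Now assume in addition that $r\le t$, and perform one iteration. By (6.4), $x-\bar x=O(t^2)$, so $s=t^p(1+O(t))$. Put $\tau=st$ and $\xi_y=(y-\bar x)/\tau$. Then

$$
\xi_y=\xi+\frac{1-s}{\tau}(x-\bar x)=\xi+O(t^{1-p}),\qquad F_\tau(\xi_y)=F(\xi)+O(t^{1-p})=O(t^{1-p}).
$$

The matrix $F_\tau'(\xi_y)$ is close to $F'(\bar\xi)$, which is surjective because (6.2) is nonsingular. Multiplying the equation in step 3 by $T_\tau/\tau$ shows that it is solvable, and that $\Delta/\tau$ is the least-norm solution of

$$
F_\tau(\xi_y)+F_\tau'(\xi_y)\frac\Delta\tau=0 .
$$

Hence $\Delta/\tau=O(t^{1-p})$. For the new restored point $\pi^+$ and $\xi^+=(\pi^+-\bar x)/\tau$, the bound on $F''_\tau$ in (2.5) gives

$$
\xi^+=\xi+O(t^{1-p}),\qquad F_\tau(\xi^+)=O(t^{2-2p}).
$$

Thus $t^+=\|\pi^+-\bar x\|=t^{1+p}(1+O(t^{1-p}))$. Since $t^+/\tau$ is close to one and $2-2p>1+p$, for small $t$ we have

$$
\bigl\|F_{t^+}(\xi^+/\|\xi^+\|)\bigr\|\le2\|F_\tau(\xi^+)\|\le t^+ .
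$$

By (6.4), $\operatorname{dist}(\lambda+\eta,\Lambda)=O(t^2)$, which is also at most $t^+$.

So the conditions (6.3) and $r\le t$ are reproduced, and $0<t^+\le2t^{1+p}\le t/2$. The unit direction changes by $O(t^{1-p})$ and the multiplier by $O(t)$. Over all iterations these changes sum to $O(\varepsilon^{1-p})$. By induction, for small $\varepsilon$ the pairs $(\xi,\lambda)$ never leave $U$, and all the assertions follow. ■

The matrix (6.2) is nonsingular exactly when $F'(\bar\xi)$ is surjective and the quadratic form of $H$ is nondegenerate on $\ker F'(\bar\xi)\subset\ker h'(\bar x)$. Thus 2-regularity is needed in only one direction, and neither SOSC nor noncriticality is required of $\bar\lambda$.

Moreover, the determinant of (6.2) is a polynomial in $\bar\lambda$. If $F'(\bar\xi)$ is surjective and some multiplier satisfies SOSC, this polynomial does not vanish identically on $\Lambda$, so Theorem 6.1 applies at almost every multiplier. In Example 5.1 it applies at all of them. The theorem does require a nearly feasible starting point, and its order of convergence is below $4/3$. Each iteration consists of two linear systems, with no stabilization term and no estimate of the rank of $h'(\bar x)$.
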